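# On the Amount of Dither Needed by Quantized Dynamic Mode Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** With ideal subtractive dither, Dynamic Mode Decomposition (DMD) on a long quantized record is equivalent to ridge-regularized DMD on the exact record. This paper determines what happens when the dither is absent or has finitely many bits. We consider an invertible, ergodic, aperiodic system that satisfies a Takens-type condition at its short periodic orbits, and we average over a sufficiently large set of polynomial perturbations of the observables. For a small resolution $\epsilon$, $\beta$ dither bits and a large number $T$ of snapshots, the mean-square deviation from the ridge estimate equals, up to constant factors,
$$\epsilon^2/T+\delta^2\,\mathcal C_T(\delta),\qquad \delta=2^{-\beta}\epsilon ,$$
where $\mathcal C_T$ is the correlation sum of the trajectory. In the large data regime, plain rounding therefore acts as ridge regularization, in mean square, if the correlation dimension $D$ exceeds two, and it does not if $D<2$. Below two, the critical dither length is the fraction $(2-D)/(2+D)$ of the word length. On smooth limit cycles and two-tori, the undithered equivalence fails for almost every observable. Finally, on rounded data a negative ridge correction is order-optimal among all estimators, over $C^1$-small deformations of the system.

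## I. Introduction

DMD and its extended and time-delayed variants estimate the Koopman operator by least squares [1]–[3]. The data supplied to them have usually passed through a quantizer. Maity, Goswami and Narayanan [4] showed that, under subtractive dither [5] and with a large number of snapshots, quantization with resolution $\epsilon$ adds a ridge penalty of weight $\epsilon^2/12$ to the least-squares problem. A negative penalty then recovers the unquantized estimate. We call the first statement the *ridge law*.

Their proof uses the independence of the quantization errors, and they caution that the conclusion may fail for other quantizers. Independence requires a fresh, continuously distributed dither sample for every measurement, known to both encoder and decoder. Many converters simply round, and a digitally shared dither has finitely many bits. A rounding error is a function of the state of a deterministic system, so it need not average out over time. The general bound available in that case is the perturbation bound $O(\epsilon)$, which is much larger than the ridge term.

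Classical quantization theory does not settle the question. The correction $\epsilon^2/12$ is due to Sheppard [6]. Sripad and Snyder [7] and Marco and Neuhoff [8] give conditions for the additive noise model in terms of the characteristic function or the density of the input. Deterministic data, however, often lie on a curve or a fractal. Exact formulas are known for special inputs such as sinusoids [9]. Recent work on learning from quantized data uses ideal dither [10], [11] or worst-case error bounds [12].

We show that the answer is determined by how often the trajectory returns close to itself. Under the assumptions of Section IV, the contributions are as follows.

1. We give matching upper and lower bounds on the deviation from the ridge law, averaged over observables, jointly in the resolution, the dither length and the number of snapshots (Theorem 1). No mixing or hyperbolicity is assumed.
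2. We deduce a necessary and sufficient condition for the mean-square ridge law, a threshold at correlation dimension two, and the critical dither length below it (Corollary 1). We also prove lower bounds for individual observables on regular attractors (Theorem 2).
3. We show that no estimator, and no other fixed scalar quantizer with a comparable number of interval cells, improves the order of the error over a $C^1$-small family of deformations (Theorem 3).

Several ideas come from earlier work. Averaging over a family of maps to produce an energy integral is Kaufman's method [13]. Its use for typical observables follows [14], [15]. Dimension two also appears in projection theory, where above it typical projections to a line have continuous densities [16]. Together with [8], that fact suggests the positive half of our threshold for single-time statistics. The correlation dimension was linked to a different effect of roundoff, the periods of computed orbits, in [17]. The fourth-moment argument in Theorem 2 follows the classical one from Fourier restriction theory [18].

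Section II gives background and Section III states the problem. Section IV contains the main results, and Section V applies them to examples. Section VI discusses optimality and the trade-off between data quality and quantity. Section VII concludes. The longer proofs are in the Appendix.

*Notations:* Vector norms are Euclidean and matrix norms are Frobenius. The standard basis of $\mathbb R^N$ is $u_1,\dots,u_N$. We write $P\lesssim Q$ if $P\le CQ$ for a constant independent of $\epsilon$, $\beta$ and $T$, and $P\asymp Q$ if both directions hold. For $T=\infty$ we set $1/T=0$.

## II. Background

### A. Dynamic Mode Decomposition

Let $X\subset\mathbb R^n$ be compact, let $f:X\to X$ be a homeomorphism, and let $x_{t+1}=f(x_t)$. Let $\mu$ be an invariant probability measure. Write
$$\mu_T=\frac1T\sum_{t=0}^{T-1}\operatorname{Dirac}(x_t),\qquad \mu_\infty=\mu .$$

Fix a vector of observables $g:X\to\mathbb R^N$, called the *sensor*, and a number of delays $m\ge1$. Define the column vectors
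$$\varphi(x)=\big(g(x),\dots,g(f^{m-1}x)\big),\qquad z(x)=\big(\varphi(x),g(f^mx)\big).$$
The DMD estimate $\mathcal K$ minimizes $\int|g\circ f^m-K\varphi|^2d\mu_T$ over $K\in\mathbb R^{N\times Nm}$. It is a function of the moment matrix:
$$M=\int zz^\top d\mu_T=\begin{bmatrix}G&A^\top\\ A&*\end{bmatrix},\qquad \mathcal K=\mathcal F(M):=AG^{-1}. \tag{1}$$
For $m=1$ this is extended DMD with dictionary $g$. For $m>1$ it is the last block row of the Hankel DMD matrix, whose other rows form a fixed shift.

### B. Quantization with Finite Dither

A $b$-bit uniform quantizer has resolution $\epsilon=\epsilon_*2^{-b}$, where $\epsilon_*$ is the length of its range. As in [4], we exclude saturation. The decoded value is then
$$\mathcal Q_\epsilon(u)=u+\epsilon\,s(u/\epsilon),\qquad s(\theta)=\tfrac12-(\theta-\lfloor\theta\rfloor).$$
The sawtooth $s$ has mean $0$, mean square $1/12$, and Fourier series $\sum_{k\ne0}e^{2\pi \mathrm ik\theta}/(2\pi \mathrm ik)$. The partial sums of this series are uniformly bounded.

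A *$\beta$-bit dither* $w$ is uniform on $\{0,\delta,\dots,\epsilon-\delta\}$, where $\delta=2^{-\beta}\epsilon$. It is drawn independently for each time and channel, and the decoder outputs $\mathcal Q_\epsilon(u+w)-w$. The case $\beta=0$ is plain rounding. Ideal dither is the limit $\beta\to\infty$.

Let $j$ be the residue of $\lfloor u/\delta\rfloor+w/\delta$ modulo $2^\beta$. It is uniformly distributed whatever $u$ is, and direct substitution gives
$$\mathcal Q_\epsilon(u+w)-w=u+\delta\,s(u/\delta)+\xi,\qquad \xi=\tfrac12(\epsilon-\delta)-j\delta. \tag{2}$$
Finite dither is thus equivalent to plain rounding at resolution $\delta$, followed by independent centered noise of variance $(\epsilon^2-\delta^2)/12$.

### C. Correlation Sums

The correlation sum of Grassberger and Procaccia [19] is
$$\mathcal C_T(r)=(\mu_T\times\mu_T)\{(x,y):|x-y|\le r\}.$$
For finite $T$ it is the fraction of pairs of snapshots within distance $r$, including the diagonal pairs. Write $\mathcal C=\mathcal C_\infty$. The (lower) correlation dimension is
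$$D=\liminf_{r\to0}\frac{\log\mathcal C(r)}{\log r}.$$

## III. Problem Statement

Each component of each $g(x_t)$ is quantized once. Let $\tilde M$ be the moment matrix of the decoded data. For $T=\infty$, it is the limit given by the ergodic theorem and the law of large numbers. Define
$$\tilde{\mathcal K}=\mathcal F(\tilde M),\qquad 
\mathcal K^{\rm ridge}=\mathcal F\big(M+\tfrac{\epsilon^2}{12}I\big),\qquad 
\tilde{\mathcal K}^{\rm reg}=\mathcal F\big(\tilde M-\tfrac{\epsilon^2}{12}I\big).$$
These are the quantized estimate, the ridge estimate from exact data, and the corrected estimate proposed in [4]. Throughout, $\Delta$ denotes either
$$\tilde{\mathcal K}-\mathcal K^{\rm ridge}\qquad\text{or}\qquad\tilde{\mathcal K}^{\rm reg}-\mathcal K .$$
The results on $\Delta$ hold for both choices.

With ideal dither and $T=\infty$, we have $\Delta=0$. The ridge penalty moves the estimate by order $\epsilon^2$. We therefore say that the *ridge law holds* if $\Delta=o(\epsilon^2)$ for $T=\infty$ as $b\to\infty$.

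A particular sensor can be aligned with the quantizer grid. As in embedding theory [14], we consider a family
$$g_a(x)=g_0(x)+aV(x).$$
Here $g_0:\mathbb R^n\to\mathbb R^N$ is any $C^1$ map, $a$ is a coefficient matrix, and $V(x)$ lists all monomials of degree at most $q$. We fix $q\ge Nm^2+3m+1$.

Let $\mathcal A$ be the set of $a$ for which $G$ is invertible at $T=\infty$. It is open and has full Lebesgue measure (Lemma 4). For a compact set $B\subset\mathcal A$, define
$$\|\Delta\|_B^2=\int_B\mathbb E\|\Delta\|^2\,da ,$$
where the expectation is over the dither. The sensor is fixed for the whole record. Our objective is to find the order of $\|\Delta\|_B$ and to decide whether another estimator can do better.

## IV. DMD with Finite or No Dither

**Assumption 1.** The measure $\mu$ is ergodic, has no atoms, and has support $X$. The initial state $x_0\in X$ satisfies $\mu_T\to\mu$ weakly, as $\mu$-almost every state does.

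**Assumption 2.** If $p\in X$ and $f^k(p)=p$ with $1\le k\le m$, then $f^k$ extends to a $C^1$ map near $p$ whose derivative at $p$ has distinct eigenvalues.

Assumption 2 is the eigenvalue condition of Takens' theorem [20]. It is vacuous if there are no periodic points of period at most $m$. Both assumptions are in force from now on.

**Theorem 1.** *There is a compact set $B_0\subset\mathcal A$ with the following property. For every compact $B$ with $B_0\subset B\subset\mathcal A$, there are $\epsilon_0>0$ and $T_0<\infty$ such that*
$$\|\Delta\|_B^2\;\asymp\;\frac{\epsilon^2}{T}+\delta^2\,\mathcal C_T(\delta),\qquad\delta=2^{-\beta}\epsilon, \tag{3}$$
*uniformly over $\epsilon\le\epsilon_0$, integers $\beta\ge0$, and $T_0\le T\le\infty$. In particular, plain rounding gives*
$$\|\Delta\|_B\asymp\epsilon\sqrt{\mathcal C_T(\epsilon)}. \tag{4}$$
*The upper bounds hold for every compact $B\subset\mathcal A$.*

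*Proof.* See Appendix B. ∎

The mechanism is as follows. Snapshots much closer than $\epsilon$ have nearly the same rounding error. Snapshots much farther apart have nearly uncorrelated errors as the sensor varies. A rounded record thus behaves like $1/\mathcal C_T(\epsilon)$ dithered snapshots. If $\mathcal C(r)\asymp r^D$, an infinite record leaves an error of order $\epsilon^{1+D/2}$, which competes with the ridge term $\epsilon^2$.

### A. Large Data Regime

**Corollary 1.** *Let $T=\infty$ and let $B\supset B_0$ be as in Theorem 1.*

*(i) $\|\Delta\|_B=o(\epsilon^2)$ if and only if $\delta^2\mathcal C(\delta)=o(\epsilon^4)$. Without dither, this condition is $\mathcal C(\epsilon)=o(\epsilon^2)$.*

*(ii) Let $\beta=\lceil\kappa b\rceil$ with $\kappa\ge0$, and put*
$$\kappa_*=\frac{2-D}{2+D}.$$
*If $\kappa>\kappa_*$, the ridge law holds in mean square and for almost every $a$. If $\kappa<\kappa_*$, then $\limsup_{b\to\infty}\epsilon^{-2}\|\Delta\|_B=\infty$.*

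*In particular, if $D>2$, the ridge law holds without dither for almost every $a$.*

*Proof.* Part (i) follows from (3). In (ii) we have $\delta\asymp\epsilon^{1+\kappa}$. Since $\mathcal C$ is monotone, the lower limit defining $D$ can be taken along these values of $\delta$. Hence
$$\liminf_{b\to\infty}\frac{\log\|\Delta\|_B}{\log\epsilon}=(1+\kappa)\Big(1+\frac D2\Big).$$
This is less than $2$ if $\kappa<\kappa_*$ and greater than $2$ if $\kappa>\kappa_*$. In the second case $\epsilon^{-4}\|\Delta\|_B^2$ is summable over large $b$, so $\Delta=o(\epsilon^2)$ almost everywhere on $B$. Exhaust $\mathcal A$ by such compact sets. ∎

**Remark 1.** Part (i) remains true without Assumption 2. That assumption enters Theorem 1 only through Lemma 3, where it controls the states with $|x-f^kx|<r$. At $T=\infty$ these states contribute at most a constant times $\delta^2\sum_{k=1}^m\mu\{|x-f^kx|<r\}$ to the error, and the sum tends to zero with $r$. Both bounds on $\|\Delta\|_B$ therefore hold up to an additive $o(\delta^2)$.

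### B. Individual Sensors

A mean-square lower bound could be caused by very rare sensors. The next result rules this out for two classes of attractors.

**Theorem 2.** *Let $T=\infty$ and $\beta=0$.*

*(i) Suppose that balls of radius $r\le1$ centered in $X$ have $\mu$-measure comparable to $r^D$. Let $B\supset B_0$ be as in Theorem 1. There is $c>0$ such that, for all small $\epsilon$,*
$$\operatorname{Leb}\{a\in B:\|\Delta\|\ge c\,\epsilon^{1+D/2}\}\ge\frac{c}{\log(1/\epsilon)} .$$

*(ii) Suppose that $X$ is a closed smooth submanifold of dimension $d\ge1$, that $f$ is a smooth diffeomorphism of $X$, that $\mu$ has a smooth positive density, and that $g_0$ is smooth. Then for almost every $a$,*
$$0<\limsup_{b\to\infty}\ \epsilon^{-1-d/2}\|\Delta\|<\infty .$$

*Proof.* See Appendix C. ∎

## V. Examples

### A. Limit Cycles

Consider a periodic orbit of a smooth flow, such as the Van der Pol cycle used in [4], sampled at a step incommensurate with its period. The sampled map is smoothly conjugate to an irrational rotation, and $D=1$.

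By Theorem 2, plain rounding produces an error of order $\epsilon^{3/2}$ along infinitely many word lengths, for almost every sensor. This dominates the ridge term, so the negative penalty does not remove the leading error. By Corollary 1, the critical dither length is one third of the word length.

### B. Quasi-Periodic Motion

On a smooth two-torus, $\mathcal C(r)\asymp r^2$. The rounding error has the same order as the ridge term, and the undithered ridge law fails for almost every sensor. The mean-square law holds exactly when $\beta\to\infty$, however slowly. On tori of dimension three or more, almost every sensor needs no dither.

### C. Strange Attractors

Numerical estimates [19] give $D\approx1.2$ for the Hénon attractor and $D\approx2.05$ for the Lorenz attractor. Taking these values and Assumptions 1–2 as given, the first has a critical dither length of about $b/4$. The second lies just above the threshold, so its undithered error is only slightly smaller in order than the ridge term.

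## VI. Discussions

### A. Optimality of Regularized DMD

One might hope to remove the error (4) by a better decoder or by nonuniform thresholds. We show that this cannot be done uniformly over small deformations of the system.

Let $\mathcal H$ be the set of smooth diffeomorphisms $h$ of $\mathbb R^n$ with
$$\sup_x|h(x)-x|\le\delta,\qquad\sup_x\|\mathrm Dh(x)-I\|\le\eta .$$
Each $h$ defines a system $h\circ f\circ h^{-1}$ with trajectory $h(x_t)$. Let $\mathcal K^h$ be its unquantized DMD estimate.

**Theorem 3.** *Fix $\ell>0$, a sufficiently small $\eta>0$, and $B\supset B_0$ as in Theorem 1. Quantize each channel of $g_a(h(x_t))$ by a piecewise constant function that does not depend on $a$ or $t$ and has at most $\ell/\delta$ jumps. Let $\hat{\mathcal K}$ be any estimator, possibly randomized, that sees the quantized record and knows $a$, $f$ and $x_0$, but not $h$. Then, for all small $\delta$ and all large $T\le\infty$,*
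$$\sup_{h\in\mathcal H}\|\hat{\mathcal K}-\mathcal K^h\|_B^2\gtrsim\delta^2\,\mathcal C_T(\delta).$$
*The same bound holds for the $\beta$-bit dithered quantizer with $\delta=2^{-\beta}\epsilon$. For small $\epsilon$, the estimator $\tilde{\mathcal K}^{\rm reg}$ attains this order uniformly in $h$ if $\beta=0$ or $T=\infty$.*

*Proof.* See Appendix D. ∎

### B. Lifting after Quantization

A nonlinear dictionary may also be applied after decoding, as in [10]. The entries of the data matrices are then time averages of smooth functions of the decoded windows $\tilde z_t$. The upper bound extends to these averages.

**Proposition 1.** *Suppose that $\beta=0$ and that $f$ has no periodic point of period at most $m$. Let $H$ be a smooth function on $\mathbb R^{N(m+1)}$. Let $H_\epsilon(z)$ be its mean over the cube of side $\epsilon$ centered at $z$, which is its expectation under ideal dither. For every compact $B\subset\mathcal A$,*
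$$\Big\|\frac1T\sum_{t<T}\big(H(\tilde z_t)-H_\epsilon(z(x_t))\big)\Big\|_B\lesssim\epsilon\sqrt{\mathcal C_T(\epsilon)} .$$

*Proof.* Apply $s$ componentwise and set
$$F(a,x,\theta)=\epsilon^{-1}\big[H(z(x)+\epsilon s(\theta))-H_\epsilon(z(x))\big].$$
This function has zero mean in $\theta$. It and its $a$-derivatives are locally bounded, uniformly in $\epsilon$. Averaging out the coordinates of $\theta$ one at a time writes $F$ as a sum of $N(m+1)$ terms, each with zero mean in one coordinate. The points $x,\dots,f^mx$ are uniformly separated, so Lemma 2 applies to every term. ∎

### C. Quality vs. Quantity Trade-off

With ideal dither, the squared error is of order $\epsilon^2/T$, so four times as many snapshots replace one bit of resolution. Without dither, the squared error is larger by the factor $T\mathcal C_T(\epsilon)$. This is the mean number of snapshots within distance $\epsilon$ of a given snapshot.

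Dither therefore improves the order of the error only after the trajectory has begun to revisit itself at the resolution of the quantizer. A longer record cannot lower the order below $\delta^2\mathcal C(\delta)$. If $\mathcal C(r)\asymp r^D$, this floor is of order $2^{-(2+D)(b+\beta)}$. For an infinite record, a shared dither bit is then worth as much as a transmitted bit.

## VII. Conclusions

We determined the order of the sensor-averaged error of quantized DMD with finite or no dither. The ridge law of [4] survives plain rounding above correlation dimension two and fails in mean square below it, where the critical dither fraction is $(2-D)/(2+D)$.

Two restrictions remain. For general fractal measures, failure below the threshold is proved in mean square, and we do not claim it for almost every sensor. The optimality result concerns $C^1$-small deformations, and it does not exclude decoders that exploit uniform bounds on higher derivatives of the dynamics.

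## Appendix

### A. Some useful technical results

Throughout, $\delta\le\epsilon\le1/2$. We fix a smooth, compactly supported function $\omega\ge\mathbf 1_B$. The $i$-th channel of $g_a$ is denoted by $g_{a,i}$.

For a finite measure $\nu$, put
$$[\nu]_r=\Big(\sum_I\nu(I)^2\Big)^{1/2},$$
where $I$ ranges over the half-open cubes of the grid $r\mathbb Z^n$.

**Lemma 1.** *For $0<r\le1$, $\lambda\ge1$ and $0\le j\le m$,*
$$\iint\Big(1+\frac{|x-y|}r\Big)^{-n-1}d\nu(x)\,d\nu'(y)\lesssim[\nu]_r[\nu']_r , \tag{5}$$
$$[\mu_T]_r^2\asymp\mathcal C_T(r)\gtrsim\max\{r^n,1/T\},$$
$$\mathcal C_T(\lambda r)\lesssim\lambda^n\mathcal C_T(r),\qquad [f^j_*\mu_T]_r^2\lesssim\mathcal C_T(r).$$

*Proof.* Inequality (5) is Young's inequality on $\mathbb Z^n$ for the summable kernel $(1+|k|)^{-n-1}$. It gives $\mathcal C_T(r)\lesssim[\mu_T]_r^2$. Conversely, $[\mu_T]^2_{r/\sqrt n}\le\mathcal C_T(r)$.

A cube of side $\lambda r$ meets $O(\lambda^n)$ cubes of side $r$. By Cauchy–Schwarz, $[\nu]_{\lambda r}^2\lesssim\lambda^n[\nu]_r^2$. This proves the equivalence and the scaling bound.

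The lower bound $r^n$ holds because $X$ meets $O(r^{-n})$ cubes. The diagonal pairs give the bound $1/T$. Finally, $f^j_*\mu_T$ is at most $\mu_T$ plus a measure of mass at most $m/T$. Hence $[f^j_*\mu_T]_r\le[\mu_T]_r+m/T$. ∎

The next lemma replaces the independence used in [4]. The coordinates $\theta_{ij}$ of $\theta\in\mathbb R^{N(m+1)}$ are indexed by a channel $i$ and a lag $j$.

**Lemma 2.** *Let $F(a,x,\theta)$ be measurable and 1-periodic in each coordinate of $\theta$. Suppose that $F$ is smooth in $a$, and that $F$ and its $a$-derivatives up to order $n+1$ are uniformly bounded for $a$ in bounded sets. Suppose that $F$ has zero mean in one coordinate $\theta_{ij}$.*

*Let $J\ni j$ contain every lag $j'$ for which $F$ depends on $\theta_{ij'}$. For a fixed $r>0$, suppose that $F(a,x,\cdot)=0$ unless the points $f^{j'}x$, $j'\in J$, are pairwise at distance at least $r$. Then*
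$$\Big\|\int F\big(a,x,z(x)/\delta\big)\,d\mu_T(x)\Big\|_B^2\lesssim\mathcal C_T(\delta).$$

*Proof.* We start with a one-dimensional estimate. Let $P(t,\theta)$ be supported in a fixed interval of $t$, with bounded $t$-derivatives up to order $n+1$. Suppose it is 1-periodic with zero mean in $\theta$. For $\lambda\ge1$,
$$\int P(t,\theta_0+\lambda t)\,dt=\int_0^1\frac1\lambda\sum_{k\in\mathbb Z}P\Big(\frac{k+\theta-\theta_0}\lambda,\theta\Big)d\theta=O(\lambda^{-n-1}). \tag{6}$$
Indeed, by Poisson summation, the Riemann sum differs from $\int P(t,\theta)\,dt$ by $O(\lambda^{-n-1})$. The latter integral has zero mean in $\theta$.

The squared norm in the lemma is at most $\iint\Gamma(x,x')\,d\mu_Td\mu_T$, where
$$\Gamma(x,x')=\int\omega(a)\,F\big(a,x,z(x)/\delta\big)\,F\big(a,x',z(x')/\delta\big)\,da .$$
Fix $x$ and $x'$ that both satisfy the separation condition. Put
$$p=f^jx,\qquad d=\min_{j'\in J}|p-f^{j'}x'|,$$
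$$S=\{f^{j'}x:j'\in J\setminus\{j\}\}\cup\{f^{j'}x':j'\in J\}.$$
If $d>0$, consider the polynomial
$$\psi(y)=\prod_{y'\in S}\Big\langle y-y',\frac{p-y'}{|p-y'|}\Big\rangle .$$
It has bounded coefficients, has degree at most $2m+1\le q$, and vanishes on $S$. At most one point of $S$ is at distance less than $r/2$ from $p$, so $\psi(p)\gtrsim d$. This remains true after normalizing its coefficient vector to unit length.

Integrate first along the lines in $a$-space that add $t\psi$ to channel $i$. Among the periodic variables on which the two factors depend, only $\theta_{ij}$ in the first factor changes. Its speed is $\psi(p)/\delta$. By (6), together with the trivial bound when $d\lesssim\delta$,
$$|\Gamma(x,x')|\lesssim(1+d/\delta)^{-n-1}\le\sum_{j'\in J}\Big(1+\frac{|f^jx-f^{j'}x'|}{\delta}\Big)^{-n-1}.$$
Lemma 1 completes the proof. ∎

Let $\sigma(x)=s(z(x)/\delta)$, with $s$ applied componentwise. Define
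$$\Lambda=\int(\sigma z^\top+z\sigma^\top)\,d\mu_T,\qquad\Xi=\int\sigma\sigma^\top d\mu_T-\tfrac1{12}I .$$

**Lemma 3.** *We have*
$$\|\Lambda\|_B\lesssim\sqrt{\mathcal C_T(\delta)},\qquad\|\Xi\|_B\lesssim\delta^{-1/2}\log^2(1/\delta)\sqrt{\mathcal C_T(\delta)} .$$

*Proof.* Lemma 2 with $J=\{j\}$ covers the terms of $\Lambda$, the diagonal of $\Xi$, and the entries of $\Xi$ that involve two different channels. The remaining entries have the form
$$\int s\big(g_{a,i}(y)/\delta\big)\,s\big(g_{a,i}(f^ky)/\delta\big)\,d\nu(y),\qquad\nu=f^j_*\mu_T,\quad1\le k\le m-j. \tag{7}$$

Let $f^kp=p$. By Assumption 2, the kernel of $\alpha_1I+\alpha_2\mathrm Df^k(p)$ has dimension at most one for every unit vector $\alpha\in\mathbb R^2$. By compactness of the unit circle and continuity of the derivative, there are $c>0$ and a ball $U$ around $p$ with the following property. For every unit $\alpha$ there is a unit vector $v$ such that
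$$|\alpha_1(y-y')+\alpha_2(f^ky-f^ky')|+|\langle v,y-y'\rangle|\ge c|y-y'| \tag{8}$$
for all $y,y'\in U\cap X$.

Cover the fixed points of $f^k$ by finitely many such open balls. Outside their union, $|y-f^ky|$ is bounded below, and Lemma 2 applies with $J=\{j,j+k\}$. It remains to estimate (7) with $\nu$ replaced by its restriction $\nu'$ to a Borel subset of one ball $U$.

Replace both copies of $s$ by the Fourier partial sum $s_L$, with $L=\lceil\delta^{-n}\rceil$. Integrate over the constant coefficient of channel $i$ and use Minkowski's inequality. The resulting error has $\|\cdot\|_B$-norm at most a constant times
$$\|s-s_L\|_{L^2(0,1)}\lesssim\delta^{n/2}\lesssim\sqrt{\mathcal C_T(\delta)} .$$
What remains is a linear combination of the integrals
$$Y_{k_1,k_2}(a)=\int e^{2\pi \mathrm i[k_1g_{a,i}(y)+k_2g_{a,i}(f^ky)]/\delta}\,d\nu'(y),\qquad0<|k_1|,|k_2|\le L .$$
The absolute values of its coefficients sum to $O(\log^2(1/\delta))$.

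Put $\Pi(y)=k_1y+k_2f^ky$. Expand $\int\omega|Y_{k_1,k_2}|^2da$ and integrate by parts in the linear coefficients of channel $i$. By (5),
$$\|Y_{k_1,k_2}\|_B^2\lesssim[\Pi_*\nu']_\delta^2 .$$
Let $I'$ be a $\delta$-cube. Slice $U$ into $O(1/\delta)$ slabs of width $\delta$ perpendicular to $v$. By (8), the part of $X\cap\Pi^{-1}I'$ in each slab has diameter $O(\delta)$, uniformly in $k_1$ and $k_2$. Thus $U\cap X\cap\Pi^{-1}I'$ meets $O(1/\delta)$ cubes $I$ of side $\delta$. Cauchy–Schwarz gives
$$[\Pi_*\nu']_\delta^2\lesssim\delta^{-1}\sum_{I,I'}\nu'(I\cap\Pi^{-1}I')^2\le\delta^{-1}[\nu]_\delta^2\lesssim\delta^{-1}\mathcal C_T(\delta).$$
This proves the lemma. ∎

For the lower bounds we need the sensitivity of DMD to one measurement. The derivative of (1) is
$$\mathrm D\mathcal F(M)[H]=\begin{bmatrix}-\mathcal K&I\end{bmatrix}H\begin{bmatrix}I\\0\end{bmatrix}G^{-1}. \tag{9}$$
For $u\in\mathbb R^N$, let $\iota_ju\in\mathbb R^{N(m+1)}$ have $u$ in block $j$ and zeros elsewhere. Define
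$$\Psi_T(a,x)u=\mathrm D\mathcal F(M)\Big[\sum_{j=0}^m\Big((\iota_ju)\,z(f^{-j}x)^\top+z(f^{-j}x)\,(\iota_ju)^\top\Big)\Big].$$
Suppose that the measurements $g(x_t)$ are perturbed by $e_t$. Reindexing the sums shows that the first variation of $\mathcal K$ is
$$\frac1T\sum_{t<T}\Psi_T(a,x_t)e_t+O\Big(\frac1T\sum_{t\in\partial}|e_t|\Big), \tag{10}$$
where $\partial=\{0,\dots,m-1\}\cup\{T,\dots,T+m-1\}$. For $T=\infty$ and $e_t=e(x_t)$, the first variation is $\int\Psi_\infty(a,x)e(x)\,d\mu$.

The entries of $M$ are polynomials in $a$ whose coefficients converge as $T\to\infty$. Hence $\Psi_T\to\Psi_\infty$, with all $a$-derivatives, uniformly on compact subsets of $\mathcal A\times X$.

**Lemma 4.** *The set $\mathcal A$ has full measure. There are a compact set $B_0\subset\mathcal A$, constants $\rho_0,c>0$, and Borel maps $x\mapsto a_x$ and $x\mapsto a'_x$ on $X$ such that:*

*(i) the $\rho_0$-balls around $a_x$ and $a'_x$ lie in $B_0$;*

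*(ii) $\mathrm Dg_{a_x}(x)=0$, and $\|\Psi_\infty(a,x)u_1\|\ge c$ on the ball around $a_x$;*

*(iii) $\|\Psi_\infty(a,x)\,\partial_1g_a(x)\|\ge c$ on the ball around $a'_x$.*

*Proof.* Polynomials of degree at most $q$ can interpolate arbitrary values at up to $q$ points, together with an arbitrary gradient at one of them, say $x$. To see this, choose a linear functional $l$ that separates the points. An affine function times $\prod_{y\ne x}(l-l(y))$ supplies the value and gradient at $x$. A multiple of $(l-l(x))^2\prod_{y'\ne x,y}(l-l(y'))$ supplies the value at $y$.

Fix $x\in X$. By Assumption 1, the set of periodic points and each single orbit have measure zero. Choose nonperiodic points $y_0,\dots,y_{Nm}\in X$ on distinct orbits, none of which contains $x$. Choose $a$ so that:

- $g_a(f^jx)=u_1$ for $|j|\le m$;
- $\mathrm Dg_a(x)$ is any prescribed matrix;
- $\varphi(y_0)=0$, and $\varphi(y_1),\dots,\varphi(y_{Nm})$ is the standard basis of $\mathbb R^{Nm}$.

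These conditions involve at most $2m+1+m(Nm+1)\le q$ points.

Since $\mu$ has full support, the components of $\varphi$ and the constant function are linearly independent in $L^2(\mu)$. Thus $a\in\mathcal A$. The polynomial $\det G$ is therefore nonzero, and $\mathcal A$ has full measure.

Write $\mathcal K=[K_0,\dots,K_{m-1}]$ at $T=\infty$. We claim that $I-\sum_jK_j$ is invertible. Otherwise the companion matrix $\big(\int(\varphi\circ f)\varphi^\top d\mu\big)G^{-1}$ has eigenvalue $1$. Let $v$ be a real left eigenvector and put $\psi=v^\top\varphi$. The orthogonal projection of $\psi\circ f$ onto the span of the components of $\varphi$ is then $\psi$. The two functions have equal norms, so $\psi\circ f=\psi$. By ergodicity $\psi$ is constant, which contradicts the linear independence.

By the first interpolation condition and (9),
$$\Psi_\infty(a,x)u_1=2\Big(I-\sum_jK_j\Big)u_1\,\big(u_1^\top,\dots,u_1^\top\big)\,G^{-1}\ne0 .$$
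Prescribing $\mathrm Dg_a(x)=0$ gives (ii) at $x$. Prescribing $\partial_1g_a(x)=u_1$ gives (iii) at $x$. The nonvanishing persists for nearby $a$ and $x$. At a nearby point $x'$, the condition $\mathrm Dg_a(x')=0$ is restored by a small change of the linear coefficients, continuous in $x'$. A finite cover of $X$ gives the uniform statement. ∎

Define
$$W(a)=\int\Psi_T(a,x)\,s\big(g_a(x)/\delta\big)\,d\mu_T(x).$$
We bound $W$ from below by testing it near sensors that have a critical point on $X$.

Choose an even function $\chi\in C_c^\infty$, supported in the unit ball of $a$-space, with integral one and nonnegative Fourier transform $\hat\chi$. Let $\chi_\rho$ be its rescaling to radius $\rho$, again with integral one. Put
$$U_y=\frac{\Psi_\infty(a_y,y)u_1}{\|\Psi_\infty(a_y,y)u_1\|^2},\qquad\Theta(a)=\int\chi_\rho(a-a_y)\,e^{-2\pi \mathrm ig_{a,1}(y)/\delta}\,U_y\,d\mu_T(y).$$
Matrices are paired by $\langle P,Q\rangle=\operatorname{tr}(P^\top Q)$.

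**Lemma 5.** *There is a fixed $\rho\in(0,\rho_0]$ such that, for small $\delta$ and large $T\le\infty$, the function $\Theta$ is supported in $B_0$ and*
$$\int\|\Theta\|^2da\lesssim\mathcal C_T(\delta),\qquad\Big|\int\langle W,\Theta\rangle\,da\Big|\gtrsim\mathcal C_T(\delta).$$
*Consequently $\|W\|_{B_0}^2\gtrsim\mathcal C_T(\delta)$.*

*Proof.* The support statement follows from Lemma 4(i). For the first bound, expand the square, integrate by parts in the linear coefficients of channel 1, and apply (5).

For the second bound, insert the Fourier series of $s$ in $W$. This is justified by bounded convergence. Channel $i$ and harmonic $k$ contribute $(2\pi \mathrm ik)^{-1}\iint I_{ik}(x,y)\,d\mu_Td\mu_T$, where
$$I_{ik}(x,y)=\int\chi_\rho(a-a_y)\,\langle\Psi_T(a,x)u_i,U_y\rangle\,e^{2\pi \mathrm i[kg_{a,i}(x)-g_{a,1}(y)]/\delta}\,da .$$
If $(i,k)\ne(1,1)$, the frequency in the constant coefficient of channel $i$ has modulus at least $|k|/(2\delta)$. Integration by parts bounds the sum of these terms by $C_\rho\delta^{n+1}$. By Lemma 1, this is $o(\mathcal C_T(\delta))$.

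For $I_{11}$, substitute $a=a_y+\rho a'$ and put $r=\delta/\rho$. We take $\rho\le1$. The phase, divided by $2\pi$, becomes
$$\frac{g_{a_y,1}(x)-g_{a_y,1}(y)}{\delta}+\frac{u_1^\top a'\,(V(x)-V(y))}{r}. \tag{11}$$
On $X$ we have $|V(x)-V(y)|\asymp|x-y|$. Hence
$$|I_{11}(x,y)|\le C(1+|x-y|/r)^{-n-2},$$
with $C$ independent of $\rho$. By (5), for any $L\ge1$, the pairs with $|x-y|>Lr$ contribute at most $CL^{-1}\mathcal C_T(r)$.

Now let $|x-y|\le Lr$, with $L$ and $\rho$ fixed. Since $\mathrm Dg_{a_y}(y)=0$ and the derivatives are uniformly continuous, the first term of (11) tends to zero uniformly as $\delta\to0$. The amplitude $\langle\Psi_T(a,x)u_1,U_y\rangle$ equals $1+O(\rho)+o(1)$, where $o(1)$ refers to $\delta\to0$ and $T\to\infty$. Thus
$$I_{11}(x,y)=\hat\chi\big(u_1(V(x)-V(y))^\top/r\big)+O(\rho)+o(1).$$
The first term is nonnegative. It is at least $1/2$ when $|x-y|$ is at most a fixed small multiple of $r$. Lemma 1 gives
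$$\operatorname{Re}\iint I_{11}\,d\mu_Td\mu_T\ge\Big(c-\frac CL-CL^n\big(\rho+o(1)\big)\Big)\mathcal C_T(r),$$
with $c$ and $C$ independent of $L$ and $\rho$. Choose $L$ large, then $\rho$ small, and finally $\delta$ small and $T$ large. Since $\mathcal C_T(r)\ge\mathcal C_T(\delta)$, the second bound follows. The last claim follows from Cauchy–Schwarz. ∎

### B. Proof of Theorem 1

Put
$$\mathcal E^2=\epsilon^2/T+\delta^2\mathcal C_T(\delta).$$
Let $\xi_t\in\mathbb R^N$ be the noise in (2), and let $\zeta_t=(\xi_t,\dots,\xi_{t+m})$. Write $z_t=z(x_t)$ and $\sigma_t=\sigma(x_t)$. The decoded window is $z_t+\delta\sigma_t+\zeta_t$. Therefore
$$E:=\tilde M-M-\tfrac{\epsilon^2}{12}I=\delta\Lambda+\delta^2\Xi+\Lambda'+\Xi',$$
where
$$\Lambda'=\frac1T\sum_{t<T}\big(\zeta_tz_t^\top+z_t\zeta_t^\top\big),$$
$$\Xi'=\frac1T\sum_{t<T}\Big(\delta\sigma_t\zeta_t^\top+\delta\zeta_t\sigma_t^\top+\zeta_t\zeta_t^\top-\frac{\epsilon^2-\delta^2}{12}I\Big).$$

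For fixed $a$, the summands of $\Lambda'$ and $\Xi'$ are centered. Summands more than $m$ steps apart are independent. Hence
$$\|\Lambda'\|_B\lesssim\epsilon/\sqrt T,\qquad\|\Xi'\|_B\lesssim\epsilon^2/\sqrt T .$$
Both matrices vanish at $T=\infty$. Together with Lemma 3, this gives $\|E\|_B\lesssim\mathcal E$. We also have the deterministic bound $\|E\|\lesssim\epsilon$.

For $a\in B$ and large $T$, the matrix $G$ is uniformly positive definite. For small $\epsilon$ and either choice of $\Delta$, Taylor's formula gives
$$\Delta=\mathrm D\mathcal F(M)[E]+O(\epsilon\|E\|).$$
This proves the upper bound.

For the lower bound, let $W'=T^{-1}\sum_{t<T}\Psi_T(a,x_t)\xi_t$, with $W'=0$ at $T=\infty$. By (10),
$$\mathrm D\mathcal F(M)[\delta\Lambda+\Lambda']=\delta W+W'+O(\epsilon/T).$$
Since $\delta^{1/2}\log^2(1/\delta)\lesssim\epsilon^{1/4}$, we obtain
$$\Delta=\delta W+W'+R,\qquad\|R\|_B\lesssim\big(\epsilon^{1/4}+T^{-1/2}\big)\mathcal E . \tag{12}$$

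For fixed $a$, the matrix $W$ is deterministic and $W'$ is centered. Thus
$$\|\delta W+W'\|_B^2=\delta^2\|W\|_B^2+\frac{\epsilon^2-\delta^2}{12T}\int_B\int\sum_i\|\Psi_T(a,x)u_i\|^2\,d\mu_T\,da .$$
The first term is at least a constant times $\delta^2\mathcal C_T(\delta)$, by Lemma 5. The second is at least a constant times $(\epsilon^2-\delta^2)/T$, by Lemma 4(ii). Since $\mathcal C_T(\delta)\ge1/T$, their sum is at least a constant times $\mathcal E^2$. For small $\epsilon$ and large $T$, the remainder in (12) is absorbed. ∎

### C. Proof of Theorem 2

Here $\delta=\epsilon$ and $W'=0$.

*Part (i).* We have $\mathcal C(\epsilon)\asymp\epsilon^D$ with $0<D\le n$. Expanding the fourth power and integrating by parts in $a$ gives
$$\int\|\Theta\|^4da\lesssim\int\Big(1+\frac{|V(y_1)+V(y_2)-V(y_3)-V(y_4)|}{\epsilon}\Big)^{-2n-1}d\mu^{\otimes4}.$$

Suppose that the numerator is at most $r\le1$. Put $v=y_3-y_1$ and $v'=y_4-y_1$. The linear monomials give $y_2=y_1+v+v'+O(r)$. The quadratic monomials then give $vv'^\top+v'v^\top=O(r)$, so $|v||v'|\lesssim r$.

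For fixed $y_1$, a dyadic decomposition in $|v|$ shows that these pairs $(y_3,y_4)$ have measure $O(r^D\log(2/r))$. The point $y_2$ then lies in a set of measure $O(r^D)$. Summing over dyadic $r\ge\epsilon$ yields
$$\int\|\Theta\|^4da\lesssim\epsilon^{2D}\log(1/\epsilon).$$

By Lemma 5 and (12), $\int\|\Delta\|\,\|\Theta\|\,da\ge c_1\epsilon^{1+D}$ for some $c_1>0$. Let
$$S=\{a\in B:\|\Delta\|\ge c\,\epsilon^{1+D/2}\}.$$
For small $c$, the integral over $B\setminus S$ is at most $c_1\epsilon^{1+D}/2$. Hölder's inequality and Theorem 1 now give
$$\epsilon^{1+D}\lesssim\|\Delta\|_B\Big(\int\|\Theta\|^4da\Big)^{1/4}\operatorname{Leb}(S)^{1/4}\lesssim\epsilon^{1+D}\big(\log(1/\epsilon)\operatorname{Leb}(S)\big)^{1/4}.$$
This proves (i), after decreasing $c$ if nec'essary.

*Part (ii).* Now $\mathcal C(\epsilon)\asymp\epsilon^d$. By (12), the quantity $\epsilon^{-2-d}\|R\|_B^2$ is summable over large $b$. Hence, for almost every $a$,
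$$\Delta=\epsilon W+o(\epsilon^{1+d/2}).$$

By Sard's theorem, all the functions $g_{a,i}|_X$ are Morse for $a$ in an open set of full measure. We use the stationary phase formula [21, Theorem 7.7.5]. For a Morse function $\phi$ and a smooth function $\psi$ on $X$, it states that
$$\int e^{2\pi \mathrm i\lambda\phi}\psi\,d\mu=|\lambda|^{-d/2}\sum_p\gamma_p^{\pm}\,\psi(p)\,e^{2\pi \mathrm i\lambda\phi(p)}+O(|\lambda|^{-d/2-1}).$$
The sum is over the critical points. The constants $\gamma_p^\pm$ are nonzero and depend on $\lambda$ only through its sign.

Applying this to every harmonic of $s$ gives
$$\epsilon^{-d/2}W=\sum_{i,p}\sum_{k\ne0}\frac{\gamma_{i,p}^{\operatorname{sign}k}}{2\pi \mathrm ik\,|k|^{d/2}}\;\Psi_\infty(a,p)u_i\;e^{2\pi \mathrm ikg_{a,i}(p)/\epsilon}+O(\epsilon), \tag{13}$$
where $p$ ranges over the critical points of $g_{a,i}|_X$. The series converges absolutely, which proves that the upper limit is finite.

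Locally the critical points depend smoothly on $a$. The gradient of the critical value $g_{a,i}(p)$ with respect to $a$ is $u_iV(p)^\top$. For distinct triples $(i,p,k)$ and $(i',p',k')$, the function
$$\vartheta(a)=\frac{k\,g_{a,i}(p)-k'g_{a,i'}(p')}{\epsilon_*}$$
therefore has nonzero gradient. By Borel's normal number theorem, $\vartheta(a)$ is normal in base two for almost every $a$. The averages of $e^{2\pi \mathrm i2^b\vartheta(a)}$ over $b$ then tend to zero.

It follows that the Cesàro mean of the squared norm of (13) converges to the sum of the squared norms of its coefficients. It remains to show that this sum is positive almost everywhere.

Consider the set
$$\mathcal I=\{(a,p):p\text{ is a critical point of }g_{a,1}|_X\}.$$
It is a smooth affine bundle over $X$, and its dimension equals that of $a$-space. On each fiber, $(\det G)^2\Psi_\infty(a,p)u_1$ is a polynomial in $a$. By Lemma 4, this polynomial is nonzero at $a_p$. Its zero set is therefore null in $\mathcal I$, by Fubini's theorem. The projection of this set to $a$-space is also null, because the projection is a smooth map between manifolds of equal dimension.

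Every smooth function on $X$ has a critical point. Thus (13) has a nonzero coefficient for almost every $a$. ∎

### D. Proof of Theorem 3

We move small groups of states independently, without moving them across quantizer thresholds.

*The deformations.* Let $r=\lambda\delta$, where the constant $\lambda\in(0,1]$ is chosen below. Split the grid cubes of side $r$ into $3^n$ classes, so that within each class the concentric triples $3I$ have disjoint interiors. Let $\mathcal J$ consist of the cubes meeting $X$ in a class for which
$$\sum_{I\in\mathcal J}\mu_T(I)^2\ge3^{-n}[\mu_T]_r^2 .$$

Choose smooth functions $0\le\psi_I\le1$ that equal one on $I$, are supported in the interior of $3I$, and satisfy $|\nabla\psi_I|\le C_n/r$ with $C_n\ge1$. Let $v$ be the first basis vector of $\mathbb R^n$, and put $\eta'=\eta/C_n$. For $\tau\in[-1,1]^{\mathcal J}$, define
$$h_\tau(x)=x+\eta'r\sum_{I\in\mathcal J}\tau_I\psi_I(x)\,v .$$
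For $\eta<1$, this map belongs to $\mathcal H$ and preserves each $3I$.

Fix $x_I\in I\cap X$ and put $m_I=\int\psi_I\,d\mu_T\ge\mu_T(I)$. Let $n_I$ count the times $t\in\partial$ with $x_t\in\operatorname{supp}\psi_I$. Then $\sum_In_I\le2m$, and we set $n_I=0$ when $T=\infty$.

Every perturbed measurement is within $O(\delta)$ of the original one. The first-variation formula (10) and uniform continuity therefore give
$$\frac{\partial\mathcal K^{h_\tau}}{\partial\tau_I}=\eta'r\Big[m_I\big(\Psi_\infty(a,x_I)\,\partial_1g_a(x_I)+o(1)\big)+O(n_I/T)\Big]. \tag{14}$$
The term $o(1)$ is uniform in $I$, $\tau$ and $a\in B$ as $\delta\to0$ and $T\to\infty$.

*Hidden cubes.* Call $I$ *hidden* for $a$ if, for every channel $i$, the interval $g_{a,i}(3I)$ contains no jump of that channel's quantizer. This interval has length $O(r)$, and it is translated when the constant coefficient of channel $i$ varies. Hence the set of $a\in B$ for which $I$ is not hidden has measure $O(r\ell/\delta)=O(\lambda\ell)$.

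By Lemma 4(iii), we can fix $\lambda$ so small that every set
$$B_I=\big\{a\in B:\ I\text{ is hidden and }\|\Psi_\infty(a,x_I)\,\partial_1g_a(x_I)\|\ge c\big\}$$
has measure bounded below by a positive constant.

*The lower bound.* Let the $\tau_I$ be independent uniform signs, and condition on any auxiliary randomness of the estimator. If $a\in B_I$, the quantized record does not depend on $\tau_I$. Thus $\mathbb E_\tau[\tau_I\hat{\mathcal K}]=0$. Bessel's inequality gives
$$\mathbb E_\tau\|\hat{\mathcal K}-\mathcal K^{h_\tau}\|^2\ge\sum_{I:\,a\in B_I}\big\|\mathbb E_\tau[\tau_I\mathcal K^{h_\tau}]\big\|^2 .$$

The matrix $\mathbb E_\tau[\tau_I\mathcal K^{h_\tau}]$ is the mean of (14) over $\tau_I\in[-1,1]$ and over the other signs. For $a\in B_I$, its norm is at least $\eta'r(cm_I/2-Cn_I/T)$. Use the inequality $\max\{P-Q,0\}^2\ge P^2/2-Q^2$ for $P,Q\ge0$, and integrate over $a$. This yields
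$$\mathbb E_\tau\|\hat{\mathcal K}-\mathcal K^{h_\tau}\|_B^2\ge r^2\big(c'[\mu_T]_r^2-C'T^{-2}\big).$$
By Lemma 1, $[\mu_T]_r^2\asymp\mathcal C_T(\delta)\ge1/T$. For large $T$, the right side is at least a constant times $\delta^2\mathcal C_T(\delta)$. Some choice of $\tau$ has error at least this average.

The output of a $\beta$-bit dithered quantizer is a function of the dither and of the value rounded at resolution $\delta$. That rounding has $O(1/\delta)$ jumps in the bounded range of the sensors. The lower bound therefore applies to the dithered quantizer as well.

*The upper bound.* The upper bound of Theorem 1 is uniform over $h\in\mathcal H$, for three reasons:

- The moment matrices change by $O(\delta)$, so $G$ stays uniformly positive definite.
- The maps $h$ are uniformly bi-Lipschitz. Correlation sums and the separation constants in Lemma 2 therefore change only by bounded factors.
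- We have $|h(y)-h(y')-(y-y')|\le\eta|y-y'|$. For small $\eta$, inequality (8) consequently holds on $h(U\cap X)$ with constant $c/2$.

If $\beta=0$ or $T=\infty$, the right side of (3) is of order $\delta^2\mathcal C_T(\delta)$. This completes the proof. ∎
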